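# When the Chain of Private Beliefs Stops: A Dichotomy for Dynamic Games on Nondegenerate Finite Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a static hidden state and conditionally independent private signals, a player's belief about the state and the public information determine all her higher-order beliefs. Heydaribeni and Anastasopoulos proved this and asked which other models stop the chain of beliefs after finitely many steps. We study this question for finite stationary hidden Markov models with a nonsingular transition matrix and nondegenerate full-support signals. The games are finite, with public moves and public randomization. Rewards may depend on the current state, the current signals and the public history.

We prove a dichotomy. Suppose the state splits into a common part that evolves deterministically and one conditionally independent chain per player, and each player observes the common part and her own chain through independent noise. Then every game has a sequential equilibrium in first-order beliefs. In every other model, for all $k$, $m$ and $\delta>0$, there is a game whose Nash equilibria all reach, with positive probability, a history where $m$ types with $\delta$-close $k$-th order beliefs strictly prefer different actions.

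In two cases we make these beliefs exactly equal, so that no equilibrium in $k$-th order beliefs exists. They are a static state with conditionally dependent signals, and an irreducible aperiodic moving state whose values two players can each distinguish statistically.

## I. Introduction

Private histories in a dynamic game grow with time. Recursive methods for computing equilibria therefore replace them by summaries that take values in a fixed set. The natural summary is a belief about the hidden state. When observations are dependent, this belief is private, so the other players need a belief about it, and the regress can continue indefinitely.

Heydaribeni and Anastasopoulos [1] showed that the regress ends at once when the state is static and the signals are conditionally independent. The same happens when the players have independent private Markov types [2], [3]. The concluding section of [1] asks for the models in which the chain stops at the second step, or at any other given step. One could hope for a sequence of increasingly rich tractable models, each needing one more order of beliefs.

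We show that, among nondegenerate finite stationary hidden Markov models, there is no such sequence once beliefs are used with finite precision. Section II gives the assumptions and the class of games. There are three contributions.

The first is a dichotomy (Theorem 1). We call a model *separable* if it is a combination of the two known families. In a separable model, first-order beliefs suffice in every game. In any other model, no fixed order of beliefs at a fixed precision suffices in all games. Neither does any other summary with a bounded number of values.

The second is an exact answer for a common state that two players can each resolve (Theorem 2 and Corollary 1). If the state is either static or irreducible and aperiodic, the chain stops at a finite step only when the state is static and the signals are conditionally independent. Arbitrarily slow motion, or arbitrarily weak correlation of the noises, makes the depth infinite.

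The third is the tool that makes these statements about *all* equilibria (Lemma 5). Public actions reweight private histories. We show that suitable rewards force a prescribed reweighting in every Nash equilibrium.

### A. Literature Review

Sufficient conditions for compressing private information appear in [1]–[5]. Tang, Subramanian and Teneketzis [4] prove that equilibria exist under their notion of mutually sufficient information. The positive half of Theorem 1 combines their theorem with the factorization argument of [1]. They also show by example that compressing the *public* history to a belief can destroy existence. Our negative results concern the private history, and players keep the entire public history. We know of no earlier converse that covers a general class of information models.

In economics the regress goes back to Townsend [6]. Makarov and Rytchkov [7] rule out a finite Markov representation in a particular Gaussian market. Babichenko [8] avoids the hierarchy by using beliefs about the whole path of shocks.

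The strategic role of high orders is known from Rubinstein's electronic mail game [9] and from [10], [11]. In those works the information structure is chosen for the purpose. Here it is given, and only the game may be chosen. Our cycle of types is a version of the structure in [9], and our alternating layers resemble the alternating signals in [11]. We elicit hierarchies by iterated scoring rules, as in [12].

Related effects have been found elsewhere. Correlated signals can reduce the commonality of beliefs [13], and an informed designer can imitate private messages by public ones [14]. The form of our dichotomy is analogous to the completeness theorems of secure two-party computation [15].

Sections II and III describe the model and the solution concept. Section IV gives the dichotomy and Section V the exact results. Section VI contains an example, and Section VII concludes. The proofs are in the Appendices.

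### B. Notation

Superscripts denote players, subscripts denote time, and $-i$ means all players other than $i$. Matrices are bold and distributions are row vectors. The column of ones is $\mathbf 1$, and $1\{\cdot\}$ is an indicator. A vector is positive if all its entries are.

A *word* $\omega$ is a finite sequence of signal profiles. Its component $\omega^i$ is player $i$'s *string*. Juxtaposition denotes concatenation.

## II. Model

There are $N\ge2$ players. The hidden state $(V_t)_{t\ge0}$ is a Markov chain on a finite set $\mathcal V$, with transition matrix $\mathbf P$ and initial law $\mu$. In each period $t\ge1$, a profile $X_t=(X^1_t,\dots,X^N_t)$ of finite-valued signals is drawn from $Q(\cdot|V_t)$. The draws are independent across periods given the states. Player $i$ observes $X^i_t$.

We call $(\mathbf P,\mu,Q)$ the *model* and assume the following throughout.

- **(A1)** $\mu$ is positive and stationary, and $\mathbf P$ is nonsingular.
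- **(A2)** $Q(x|v)>0$ for all $x,v$, and the laws $Q(\cdot|v)$ are pairwise distinct.
- **(A3)** If player $i$ has more than one possible signal, then for every $x^{-i}$ the vectors $Q(x^i,x^{-i}|\cdot)$ are not all proportional as $x^i$ varies.

Assumption (A3) says that a player's signal adds some information to those of the others. A static state corresponds to $\mathbf P=\mathbf I$.

Put $\mathbf D(x)=\operatorname{diag}Q(x|\cdot)$ and $\mathbf M(x)=\mathbf P\mathbf D(x)$. For a word $\omega=x_1\cdots x_t$, put $\mathbf M(\omega)=\mathbf M(x_1)\cdots\mathbf M(x_t)$. These matrices are nonsingular, and

$$\mathbb P(V_t=v,\ X_{1:t}=\omega)=(\mu\mathbf M(\omega))(v)>0. \tag{1}$$

A *game* on the model has finitely many periods. Each period has finitely many rounds after the signals arrive. In a round, some players and possibly a public coin move simultaneously, with finitely many choices. All moves are public, and they affect neither the state nor the signals. The game may end after any round.

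The rewards of a round depend on the public history and on the *payoff state* $S_t=(V_t,X_t)$. They are not observed during play. Players have perfect recall and maximize expected total reward. Dependence of rewards on current signals appears as an extension in [1]. Several rounds per period, the coin, and history-dependent rewards are further additions to the format of [1].

**Definition 1.** The model is *separable* if $V_t$ can be relabeled as $(\Theta_t,Z^1_t,\dots,Z^N_t)$ so that

1. $\Theta_{t+1}=\sigma(\Theta_t)$ for a fixed permutation $\sigma$;
2. given $\Theta_0$, the processes $Z^1,\dots,Z^N$ are independent Markov chains;
3. $Q(x|\theta,z)=\prod_iQ^i(x^i|\theta,z^i)$.

Trivial $Z^i$ and $\sigma=\mathrm{id}$ give the information structure of [1] with uncontrolled signals. Trivial $\Theta$ gives independent types observed with noise.

## III. Solution Concept

Strategies are behavioral. Our existence result is for sequential equilibrium. Our negative results hold for all Nash equilibria, and hence for every refinement.

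Fix a strategy profile and a public history $h$ of positive probability in period $t$. Let $f^i(\omega^i)$ be the product of the probabilities with which player $i$, having string $\omega^i$, makes her moves in $h$. Then

$$\mathbb P(V_t=v,\ X_{1:t}=\omega\mid h)\ \propto\ (\mu\mathbf M(\omega))(v)\prod_i f^i(\omega^i). \tag{2}$$

We call the $f^i$ *weights* and the right-hand side the *table* at $h$. The strings with positive weight are the *types* at $h$.

The first-order belief $\xi^{i,1}$ of a type is its conditional law of $S_t$. Its belief $\xi^{i,k+1}$ of order $k+1$ is its conditional law of $(S_t,\xi^{-i,k})$. Beliefs of order zero are trivial, and each order determines the lower ones. Beliefs of order $k$ lie in a compact metrizable space that does not depend on $t$ [16]. We fix any metric for its weak topology.

**Definition 2.** A strategy profile has *order $k$* if, at each public history of positive probability, types with equal $\xi^{i,k}$ use the same mixed action.

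The *depth* of the model is the least $k\ge1$ such that, in every game, under every profile and at every such history, each $\xi^{i,k+1}$ is a function of $\xi^{i,k}$. The function may depend on the profile and the history. If there is no such $k$, the depth is infinite.

In the language of [1], depth $k$ means that the chain stops at step $k+1$. If orders $k$ and $k+1$ induce the same partitions of the types at $h$, then so do all higher orders. This is because each set of partitions is obtained from the preceding one by the same rule.

## IV. The Dichotomy

### A. Dependence Between Signal Processes

By (A1) there are no transient states. So $\mathcal V$ splits into *cyclic classes*, the periodic subclasses of the recurrent classes, and $\mathbf P$ permutes them.

**Lemma 1.** Suppose that, for every cyclic class $\theta$, the $N$ signal processes are independent given $V_0\in\theta$. Then the model is separable.

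*Proof:* See Appendix A.

The next lemma is a variant of a standard fact from the identification of hidden Markov models; see [17].

**Lemma 2.** Let $\mathcal Y$ be a set of signal profiles such that the vectors $(Q(x|v))_{x\in\mathcal Y}$, $v\in\mathcal V$, are pairwise non-proportional. Let $r$ be a positive column, $l$ a positive row, and $n\ge|\mathcal V|-1$. Then each of the families $\{\mathbf M(\omega)r\}$ and $\{l\mathbf M(\omega)\}$, $\omega\in\mathcal Y^n$, spans $\mathbb R^{\mathcal V}$.

*Proof:* See Appendix B.

Any failure of separability can be amplified.

**Lemma 3.** Suppose the model is not separable. After relabeling the players, there are a word $G$, a number $\rho>0$ and nonzero nonnegative vectors $r,l$ such that

$$\rho^{-L}\mathbf M(G)^L\to rl\qquad(L\to\infty),$$

and the following holds. With $e(\omega)=l\mathbf M(\omega)r$, the cross ratio

$$\lambda=\frac{e(\omega_{11})\,e(\omega_{00})}{e(\omega_{10})\,e(\omega_{01})} \tag{3}$$

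takes arbitrarily large values on quadruples of words $\omega_{\alpha\beta}=(a_\alpha,b_\beta,z)$ with $e(\omega_{\alpha\beta})>0$. Here $a_0,a_1$ are strings of player 1, $b_0,b_1$ are strings of player 2, and $z$ lists the strings of the other players.

*Proof:* See Appendix B.

### B. Forcing Beliefs in Equilibrium

Fix signal sequences for players $3,\dots,N$. Write $p(v,a,b)$ for (1) when players 1 and 2 have strings $a$ and $b$. Two strings $a,a'$ of equal length are *alike* if the matrices $p(\cdot,a,\cdot)$ and $p(\cdot,a',\cdot)$ are proportional. In that case we call $ax$ and $a'x$ *twins*, for every signal $x$ of player 1. The same terms apply to player 2.

Twins have proportional slices in the table, and so do their common extensions. They hold the same beliefs of every order, and moving probability between them changes nobody's hierarchy. We identify tables that differ only by such moves or by a constant factor.

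A *protocol* is a game with a distinguished terminal public history $h$. It *forces* a table if there is an $\varepsilon_0>0$ with the following property. Whenever a continuation game with total rewards bounded by $\varepsilon_0$ in absolute value is attached at $h$, every Nash equilibrium reaches $h$ with positive probability and has that table there. By scaling up the rewards of the protocol, any given continuation can be attached.

**Lemma 4.** Suppose a protocol forces a table. Let $K$ be the set of all types of player $i$ with a given first-order belief, and suppose she has other types. Let $\kappa=0$, or let $0<\kappa<1$ and let $K$ consist of twins. Then the protocol can be extended, within the same period, to force the table in which the weights on $K$ are multiplied by $\kappa$.

*Proof:* See Appendix C.

**Lemma 5.** Let players 1 and 2 each have at least two signals. Fix strings of length $T$ for the other players. Let $f^1,f^2$ be nonzero nonnegative weights on strings of length $T$, such that all strings with $f^2>0$ end in the same signal. Then some protocol forces the corresponding table (2).

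*Proof:* See Appendix D.

### C. Equilibrium Strategies

**Theorem 1.** Assume (A1)–(A3).

**(a)** If the model is separable, it has depth 1, and every game has a sequential equilibrium of order 1.

**(b)** Suppose the model is not separable. For all integers $k,m\ge1$ and every $\delta>0$, there is a game with a public history $h$, followed by one last round with rewards in $[0,1]$, such that in every Nash equilibrium:

1. $h$ has positive probability;
2. one player has $m$ types at $h$ whose $k$-th order beliefs are pairwise less than $\delta$ apart;
3. these types choose $m$ different actions, and each would lose more than $1/40$ by choosing any other action.

Statements 1–3 remain true under all sufficiently small perturbations of the rewards.

*Proof:* See Appendix E.

### D. Discussion

Part (b) applies to any summary, whether or not it is built from beliefs. A summary with fewer than $m$ values pools two of the $m$ types. Whatever mixed action they share, one of them loses more than $1/80$ against the equilibrium play of the others. Since $m$ is arbitrary, no summary in a fixed compact set works at a fixed precision in all games.

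Separable models behave in the opposite way. By (5) below, a fixed finite grid of first-order beliefs gives $\varepsilon$-best responses in every last round with rewards in $[0,1]$, whatever the horizon.

The loss in (b) is conditional on $h$. This history may have small probability, and the earlier rounds carry larger stakes than the last. We claim no lower bound for ex ante approximate equilibria.

Nonsingularity of $\mathbf P$ cannot simply be dropped. If the states are independent over time and the players' signals are dependent, the model is not separable. Yet the current signal and the public history satisfy the sufficiency condition of [4] recalled in Appendix E, so equilibria of order 1 exist.

## V. Exact Depth for Static and Ergodic States

We now make the $k$-th order beliefs exactly equal in the two most direct extensions of [1]: dependent noises and a moving state.

Say that player $i$ *resolves the state* if, for some $x^{-i}$, the conditional laws $Q(\cdot|x^{-i},v)$ of her signal are distinct for distinct $v$. With conditionally independent signals, this means that her own signal law identifies $v$. Recall that $\mathbf P$ is *primitive* if it is irreducible and aperiodic.

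Every $\mathbf M(\omega)$ is nonsingular, so no known word erases the past. The next lemma shows that a word known to only one player can erase it from the viewpoint of the other.

**Lemma 6.** Let $\mathbf P$ be primitive, and let players 1 and 2 resolve the state. For $i=1,2$ there are a finite set $\mathcal A^i$ of words of equal length that differ only in player $i$'s string, positive numbers $c^i(a)$, and positive vectors $r^i,l^i$ such that

$$\sum_{a\in\mathcal A^i}c^i(a)\mathbf M(a)=r^il^i. \tag{4}$$

Moreover, for $\{i,j\}=\{1,2\}$, the vectors $l^j\mathbf M(a)$, $a\in\mathcal A^i$, are pairwise non-proportional.

*Proof:* See Appendix F.

We arrange such words in layers that alternate between the two players. Each additional order of belief then sees exactly one layer further into the past.

**Theorem 2.** Assume (A1)–(A3) and one of the following:

1. $\mathbf P$ is a permutation matrix, such as $\mathbf I$, and the signals are not conditionally independent given the state;
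2. $|\mathcal V|\ge2$, $\mathbf P$ is primitive, and at least two players resolve the state.

Then for every $k$ there is a game with no Nash equilibrium of order $k$. The depth is infinite, and it remains infinite if the hierarchies are formed about $V_t$ alone.

*Proof:* See Appendix G.

The statement about depth does not rely on our reward format. Any table (2) is produced by one round in which each player announces "yes" with probability proportional to her weight.

Theorems 1(a) and 2 together give the following.

**Corollary 1.** Assume (A1)–(A3). Let $|\mathcal V|\ge2$, let two players resolve the state, and let $\mathbf P$ be the identity or primitive. The following are equivalent:

1. the depth is finite;
2. the depth is 1;
3. for some $k$, every game has a Nash equilibrium of order $k$;
4. the state is static and the signals are conditionally independent given the state.

## VI. Example

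Two agents observe a binary attribute $V_t$ of a project. It is initially uniform and flips in each period with probability $\varepsilon\in[0,1/2)$. Agent $i$ sees $X^i_t=V_t\oplus W^i_t$. Each noise bit equals 1 with probability $q\in(0,1/2)$. The two bits have covariance $c$, and all four noise probabilities $n_{\alpha\beta}$ are positive.

Since $n_{01}=n_{10}$ and $n_{00}-n_{11}=1-2q>0$, assumptions (A1)–(A3) hold and both agents resolve the state.

*Case 1: $\varepsilon=0$ and $c=0$.* The depth is 1, as in [1].

*Case 2: $\varepsilon=0$ and $c\ne0$.* The one-period cross ratio is $1+c/(n_{01}n_{10})\ne1$, and repetition amplifies it. The depth is infinite.

*Case 3: $\varepsilon>0$.* The depth is infinite, even if $c=0$.

Thus, for each $q$, the depth is finite at exactly one point of this two-parameter family.

## VII. Conclusion

Under (A1)–(A3), first-order beliefs suffice in the models that combine conditionally independent signals about a deterministically evolving state with independent private chains. In all other models, no order of beliefs suffices at a fixed precision. For a static or primitive common state resolved by two players, the exact depth is either 1 or infinite.

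Two questions remain open. One is whether the exact depth is infinite in the non-separable models that Theorem 2 does not cover. The other is whether the equilibrium statements hold with one round per period and rewards that depend only on the current state and actions.

## Appendix A: Proof of Lemma 1

Condition on $V_0\in\theta$, and let $Q^i$ be the marginals of $Q$. For times $1\le t_1\le\dots\le t_n$ and profiles $x_1,\dots,x_n$, consider the identity

$$\mathbb E\prod_jQ(x_j|V_{t_j})=\prod_i\mathbb E\prod_jQ^i(x^i_j|V_{t_j}).$$

For distinct times it is the hypothesis. We extend it to equal times.

Regard the difference of the two sides as a function of one gap $g=t_{j+1}-t_j$, with $t_1$ and the other gaps fixed. Each expectation has the form $l\mathbf P^gr$. The difference therefore has the form $l\mathbf A^gr$, where $\mathbf A=\mathbf P\oplus\mathbf P^{\otimes N}$. Since $\mathbf A$ is nonsingular, the Cayley–Hamilton theorem expresses $\mathbf I$ as a linear combination of $\mathbf A,\mathbf A^2,\dots$. A difference that vanishes for all $g\ge1$ thus vanishes at $g=0$. Treating the gaps in turn proves the identity in general.

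Now draw infinitely many independent profiles from $Q(\cdot|V_t)$ in each period. The identity says that the collections received by different players are independent. By the law of large numbers, player $i$'s collection determines the process $Z^i_t=Q^i(\cdot|V_t)$. These processes are therefore independent.

Given $Z^i_t$, player $i$'s draws in period $t$ are i.i.d. with law $Z^i_t$. By independence across players, the profiles are i.i.d. with law $\bigotimes_iZ^i_t$ given $Z_t$. Their empirical law also converges to $Q(\cdot|V_t)$. Hence $Q(\cdot|V_t)=\bigotimes_iZ^i_t$, and by (A2) $Z_t$ determines $V_t$.

So $Z$ is a Markov chain, and its independent components are Markov chains. By stationarity this also holds from $t=0$. Taking $\Theta_t$ to be the cyclic class of $V_t$ gives Definition 1. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Let $O_n$ be the span of the vectors $\mathbf M(\omega)r$, $\omega\in\mathcal Y^n$. Then $O_{n+1}=\sum_{x\in\mathcal Y}\mathbf P\mathbf D(x)O_n$, so the dimensions do not decrease.

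Suppose $\dim O_{n+1}=\dim O_n$. Then $\mathbf D(x)O_n$ does not depend on $x$, so $O_n$ is invariant under all $\mathbf D(x')^{-1}\mathbf D(x)$. The diagonals of these matrices separate the states, so they generate all diagonal matrices. As $O_n$ contains a positive vector, it is the whole space. The dimension thus increases strictly until it is full.

For rows, apply the same argument with $O_n\mathbf P$ as the invariant space. ∎

*Lemma 3.* Choose $d$ so that $\mathbf P^d$ is block diagonal with one positive block for each cyclic class. We use only words whose length is a positive multiple of $d$. Let $\mathbf M_\theta(\omega)$ be the block of class $\theta$, and let $p_\theta(\omega)$ be the probability of $\omega$ given $V_0\in\theta$.

Any two entries of $\mathbf M_\theta(\omega)$ are within a constant factor of each other, uniformly in $\omega$. To see this, split off the first and last $d$ letters, whose blocks range over finitely many positive matrices. Consequently the entries, the Perron root and $p_\theta(\omega)$ all agree up to constant factors.

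By Lemma 1, the signal processes are dependent given some class $\theta^*$. The laws $p_\theta$ are stationary and ergodic under the shift by $d$. They are distinct, by Lemma 2 with all profiles and $r=\mathbf 1$. Hence they are mutually singular, and there are words with $p_{\theta^*}$ arbitrarily large relative to $\sum_{\theta\ne\theta^*}p_\theta$.

We can therefore choose $G$ so that the block $\theta^*$ has strictly the largest Perron root $\rho$. The Perron–Frobenius theorem gives the stated limit, with $r$ and $l$ positive on $\theta^*$ and zero elsewhere.

The function $e$ agrees with $p=p_{\theta^*}$ up to constant factors. It remains to show that the cross ratios of $p$ are unbounded for some pair of players.

Suppose they are bounded for all pairs. Exchanging $b_0$ and $b_1$ shows that they are also bounded away from zero. Start from a reference word $\omega_0$ and replace the players' strings one at a time. This shows that $p(\omega)$ is within a constant factor of

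$$p(\omega_0)^{1-N}\prod_ip(\omega^i,\omega_0^{-i}),$$

where the constant does not depend on the length. Summing over strings shows that $p$ is then within a constant factor of the product of its marginals.

So the law of the signal process is absolutely continuous with respect to this product. The product is also stationary and ergodic under the shift by $d$, because it is generated by $N$ independent copies of a primitive chain. The two laws must then be equal, contrary to the choice of $\theta^*$. ∎

## Appendix C: Proof of Lemma 4

We describe the added rounds for a continuation whose total rewards are less than $1/2$ in absolute value. Both are then scaled down so that they can be attached to the given protocol. We use only the fact that, in a Nash equilibrium, play is optimal at every information set of positive probability.

Let $\xi$ be the first-order belief on $K$. The quadratic score of a report $\zeta$ is

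$$\psi(\zeta)=C\big(2\zeta(S_t)-\|\zeta\|_2^2\big).$$

A type with belief $\zeta'$ loses $C\|\zeta-\zeta'\|_2^2$ in expectation by reporting $\zeta$. The added rounds are as follows.

1. Player $i$ says *leave* or *stay*. If she leaves, she receives $\psi(\xi)/2$ and the game ends.
2. If she stays, a fair public coin is tossed. Tails gives the new distinguished history.
3. After heads, she reports a belief $\zeta$ from a list, receives $\psi(\zeta)$, and the game ends. The list consists of the first-order beliefs of her types, with $\xi$ omitted if $\kappa=0$.

If $\kappa>0$, another player $j$ chooses *bet* or *pass* simultaneously with the report. Passing pays 0, and betting pays $1\{\zeta=\xi\}-\tau$. When player $i$ reports $\xi$, she receives the additional amount $1-B\cdot1\{j\text{ bets}\}$.

To set the constants, let $\pi\in(0,1)$ be the largest probability that a type of $j$ assigns to $K$ in the given table. Let $U$ be the set of types attaining it. Let $\varepsilon>0$ be the probability that the types in $K$ assign to $U$. Put

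$$\tau=\frac{\kappa\pi}{\kappa\pi+1-\pi},\qquad B=2/\varepsilon.$$

If $\kappa=0$, put $B=0$. Choose $C$ so that substituting one of the finitely many first-order beliefs for another loses at least $B+2$.

The continuation changes the value of staying by less than $1/4$. Hence the types outside $K$ stay. If $\kappa=0$, the types in $K$ leave, and we are done.

Let $\kappa>0$. Every type that stays reports truthfully. Let $q$ be the probability of staying conditional on $K$. Since $K$ consists of twins, staying multiplies their combined slice by $q$. After *stay*, the largest posterior probability of $K$ is therefore $q\pi/(q\pi+1-\pi)$, attained on $U$.

If $q>\kappa$, all types in $U$ bet. For a type in $K$, staying is then worse than leaving by at least $1/2-1/4$. So $q=0$, a contradiction.

If $q<\kappa$, all types of $j$ pass. Staying is then better by at least $1/2-1/4$. So $q=1$, again a contradiction. Therefore $q=\kappa$. ∎

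## Appendix D: Proof of Lemma 5

Define the *mass* of a set $K$ of strings of player 1 as

$$\sum_{a\in K}f(a)\sum_{v,b}p(v,a,b),$$

where $f$ is her current weight. Define it similarly for player 2. The masses of the twin classes determine the table.

Each period starts with players $3,\dots,N$ removing, by Lemma 4 with $\kappa=0$, all current signals except the prescribed ones. This is possible because a first-order belief determines its holder's current signal.

*Periods before $T$.* We maintain the following property at the end of each period $t<T$: for players 1 and 2, every class of alike strings has positive mass, and different classes have different beliefs about $V_t$. This is trivial for $t=0$.

Assume the property at $t$, and let $\beta_a$ be the belief of string $a$ about $V_t$. In period $t+1$, after the removals, the first-order belief of $ax$ is proportional to

$$(v,y)\mapsto(\beta_a\mathbf P)(v)\,Q(x,y,z|v).$$

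Here $y$ is player 2's signal and $z$ is the prescribed profile of the others. The belief determines $x$ and, since $\mathbf P$ is nonsingular, also $\beta_a$. So the sets of types with equal first-order beliefs are exactly the twin classes. The same holds for player 2.

A player's beliefs do not depend on her own weights. By Lemma 4, we can therefore multiply the masses of player 1's twin classes by arbitrary factors slightly below 1. By continuity, player 2's twin classes still have distinct beliefs, so we can then do the same for her.

Each class of alike strings of length $t+1$ is a union of twin classes. The masses of these classes can thus be placed anywhere in a nonempty open set.

For a string $a$ of length $t+1$, the belief about $V_{t+1}$ is proportional to $\mathbf A_a\gamma$. Here $\gamma$ is the column of player 2's masses, and $\mathbf A_a$ is $p(\cdot,a,\cdot)$ with one normalized column for each class of alike strings of player 2. Varying player 2's last signal and using (A3) gives $\operatorname{rank}\mathbf A_a\ge2$.

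Suppose $\mathbf A_{a'}\gamma$ is parallel to $\mathbf A_a\gamma$ for all $\gamma$. Whenever $\mathbf A_a\gamma_1$ and $\mathbf A_a\gamma_2$ are independent, considering $\gamma_1+\gamma_2$ shows that their proportionality factors are equal. Since the rank is at least 2, the factor is constant, and $a,a'$ are alike.

So strings that are not alike have equal beliefs only when $\gamma$ lies in a proper algebraic set. The same holds with the players exchanged. Choosing masses outside these finitely many sets gives the property at $t+1$.

*Period $T$.* Let $y^*$ be the common last signal of the strings with $f^2>0$. We proceed in three steps. In each application of Lemma 4 below, reductions are made before removals.

First, make the masses of player 2's twin classes ending in $y^*$ proportional to their targets. Her other classes are left untouched.

Second, condition player 1's first-order belief on any signal $y\ne y^*$ of player 2. The result is still proportional to $(\beta_a\mathbf P)(v)Q(x,y,z|v)$. Her twin classes thus still have distinct beliefs, and we make their masses proportional to their targets.

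Third, remove the types of player 2 that do not end in $y^*$. They form a union of first-order belief classes, and the case $\kappa=0$ does not require twins. The resulting table is the prescribed one. ∎

## Appendix E: Proof of Theorem 1

**Part (a).** Given $\Theta_0$, the processes $(Z^i,X^i)$ are independent across players. Conditioning on $V_t$ fixes $\Theta_0$ and each $Z^i_t$ separately. So (1) factors as $\mu(v)\prod_ip^i(\omega^i|v)$. As in [1], formula (2) gives

$$\mathbb P(v,\omega^{-i}\mid\omega^i,h)=\beta^i(v)\prod_{j\ne i}\pi^j(\omega^j|v), \tag{5}$$

where $\beta^i$ is player $i$'s belief about $V_t$ and $\pi^j(\cdot|v)\propto f^j(\cdot)p^j(\cdot|v)$ is public. Her first-order belief thus determines her belief about $S_t$ and the others' types. The depth is 1.

For existence we use [4, Lemma 1 and Theorem 3]. Consider a finite game with recursively updated statistics $K^i$. Suppose that, whenever the others use strategies based on $K^{-i}$, player $i$'s conditional law of the system state and $K^{-i}$ depends on her information only through $K^i$, regardless of her own strategy. Then there is a sequential equilibrium in strategies based on these statistics.

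Take $(S_t,h)$ as the system state and $K^i=(h,X^i_t,\eta^i)$. Here $\eta^i(v)\propto\mu(v)p^i(\omega^i|v)$ is the usual recursive filter, which ignores the actions. We have

$$\beta^i(v)\propto\eta^i(v)\prod_{j\ne i}\sum_{\omega^j}f^j(\omega^j)p^j(\omega^j|v).$$

Together with (5), this verifies the condition. The product is positive and public, so $\xi^{i,1}$ and $h$ determine $K^i$. The equilibrium has order 1.

**Part (b).**

*Step 1: a cycle of types.* Put $n=k+2m+2$. By Lemma 3, choose a quadruple with $\lambda/(2\lambda+n-2)>0.49$. By (A3), choose profiles $x,x'$ that differ only in player 1's signal and have non-proportional vectors $Q(x|\cdot)$ and $Q(x'|\cdot)$.

Label the types of player 1 by $s\in\mathbb Z_n$ and those of player 2 by $u\in\mathbb Z_n$. Write $s\sim u$, and call them *neighbors*, if $s\in\{u,u+1\}$. This defines a cycle of length $2n$. We call $s=0$ the *marked* type. The *distance* of a type is its distance from the marked type along the cycle.

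To the pair $(s,u)$ assign the word

$$G^L\,\omega^{(1)}\,G^L\,\omega^{(2)}\cdots G^L\,\omega^{(n)}\,G^L\,x(s). \tag{6}$$

Here $\omega^{(j)}=\omega_{\alpha\beta}$ with $\alpha=1\{j=s\}$ and $\beta=1\{j\in\{u,u+1\}\}$, indices being taken modulo $n$. Also $x(0)=x'$, and $x(s)=x$ otherwise.

Player 1's string depends only on $s$, player 2's depends only on $u$, and the other strings are fixed. Give the marked type the weight $f(0)=l\mathbf M(x)\mathbf 1/l\mathbf M(x')\mathbf 1$, and give all other types weight 1. By Lemma 5, this table can be forced for every $L$.

The product $\prod_je(\omega^{(j)})$ equals $e(\omega_{10})e(\omega_{01})^2e(\omega_{00})^{n-3}$ if $s\not\sim u$. It is $\lambda$ times this number if $s\sim u$. As $L\to\infty$, the rescaled table therefore converges to

$$\lambda^{1\{s\sim u\}}\,f(s)\,\big(l\mathbf M(x(s))\big)(v). \tag{7}$$

Under (7), the law of $(s,u)$ is proportional to $\lambda^{1\{s\sim u\}}$. So for large $L$ each type assigns probability greater than $0.49$ to each neighbor, and less than $0.02$ to all other opposing types together.

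*Step 2: close beliefs.* Call a table *symmetric* if its entries depend on $(s,u)$ only through whether $s=0$ and whether $s\sim u$. We claim that, in a symmetric table, all types of a player at distance greater than $j$ have the same belief of order $j$.

This is trivial for $j=0$. For $j\ge1$, consider a type at distance greater than $j$. It is unmarked and has no neighbor at distance at most $j-1$. Its two neighbors lie among the opposing types at distance greater than $j-1$. Those types are all unmarked and, by induction, have the same belief of order $j-1$. So every such type has the same law of the payoff state and the opponent's belief of order $j-1$. This proves the claim.

Table (7) is symmetric. By induction on the order, each type's beliefs converge weakly to its beliefs under (7). Choose $m$ types of player 1 at distinct distances greater than $k$. For large $L$, their $k$-th order beliefs are pairwise less than $\delta$ apart.

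*Step 3: the last round.* Players 1 and 2 simultaneously abstain or claim a number in $\{0,\dots,n\}$. Let $b$ be the opponent's claim, with $b=\infty$ for abstention. The rewards are:

- abstention pays $1/4$;
- the claim 0 pays 2 to player 1 if $X_t=x'$, and pays 0 in all other cases;
- a claim $a\ge1$ pays $1\{b=a-1\}-4\cdot1\{b<a-1\}$.

We show by induction that, in every equilibrium, $j$ is claimed exactly by the types at distance $j$, and with probability one. The marked type claims 0, since every other action pays at most 1. All other types prefer abstention to that claim.

Assume the statement for all claims below $j$. For a type at distance $j$, the expected rewards are as follows.

- The claim $j$ pays more than $0.49-4(0.02)=0.41$.
- A smaller claim pays at most $0.02$.
- A larger claim pays at most $1-4(0.49)<0$.
- Abstention pays $0.25$.

This type claims $j$, with a margin greater than $0.16$. A type at greater distance gets at most $0.02$ from the claim $j$, so it does not make that claim. The induction is complete.

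The rewards lie in $[-4,2]$. After an affine rescaling to $[0,1]$, the margin exceeds $0.16/6>1/40$. This proves statements 1–3.

*Step 4: perturbations.* Suppose these statements fail for a sequence of equilibria of games whose rewards converge to ours. A subsequence converges to an equilibrium of our game. The probability of $h$, the beliefs of the $m$ types, and their expected rewards are continuous at this limit. The strict inequalities therefore hold far along the subsequence, and they force the same actions. This is a contradiction. ∎

## Appendix F: Proof of Lemma 6

Fix $i$. Let $\mathcal Y$ be the set of profiles in which the others' signals equal the $x^{-i}$ with which player $i$ resolves the state. Lemma 2 applies to $\mathcal Y$.

For $x\in\mathcal Y$ the matrix $\mathbf M(x)$ is primitive. So $\rho^{-L}\mathbf M(x)^L\to rl$ for its Perron root $\rho$ and positive vectors $r,l$. By Lemma 2, there are words $\omega_\alpha$ and $\omega'_\beta$ over $\mathcal Y$, of equal length, such that the positive vectors

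$$r_\alpha=\mathbf M(\omega_\alpha)r,\qquad l_\beta=l\mathbf M(\omega'_\beta)$$

form a basis of columns and a basis of rows.

Put $a_{\alpha\beta}=\omega_\alpha x^L\omega'_\beta$. The matrices $\rho^{-L}\mathbf M(a_{\alpha\beta})$ converge to the basis $\{r_\alpha l_\beta\}$ of the space of matrices. In that basis, the rank-one matrix $(\sum_\alpha r_\alpha)(\sum_\beta l_\beta)$ has all coordinates equal to 1.

Fix $L$ so large that the $\mathbf M(a_{\alpha\beta})$ form a basis in which this matrix has positive coordinates. Put $\mathcal A^i=\{a_{\alpha\beta}\}$ and $r^i=\sum_\alpha r_\alpha$. Then (4) has a positive solution $c^i$ for every $l^i$ in a neighborhood of $\sum_\beta l_\beta$.

For distinct $a,a'\in\mathcal A^i$, the matrix $\mathbf M(a)\mathbf M(a')^{-1}$ is not scalar, because $\mathbf M(a)$ and $\mathbf M(a')$ belong to a basis. The rows $l^j$ with $l^j\mathbf M(a)$ proportional to $l^j\mathbf M(a')$ are its left eigenvectors, so they lie in finitely many proper subspaces. Choose $l^1,l^2$ in their neighborhoods and outside these subspaces. ∎

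## Appendix G: Proof of Theorem 2

**Case 1.** The model is not separable, so the construction in Appendix E applies. Take $m=2$. The cyclic classes are singletons, so $\mathbf M(G)$ and the $\mathbf M(\omega_{\alpha\beta})$ are diagonal and commute. The table of (6) is therefore symmetric for every finite $L$.

By Step 2, the two chosen types have exactly equal $k$-th order beliefs. By Step 3, they choose different actions in every Nash equilibrium. So no equilibrium has order $k$.

Their hierarchies about $V_t$ differ at some higher order. Indeed, type $s$ has a belief about $V_t$ proportional to $\nu(v)Q(x(s)|v)$, where $\nu$ is positive and does not depend on $s$. This belief singles out the marked type. Inductively, the types at distance $j$ are those that are not closer and assign probability greater than $0.49$ to distance $j-1$. The hierarchy about $V_t$ thus determines the distance. By the remark after Definition 2, the depth exceeds $k$.

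**Case 2.** Use Lemma 6 and consider the words

$$a_{k+2}\,a_{k+1}\cdots a_2\,a_1\,x,$$

where $x$ is a fixed profile. The layers $a_j$ are numbered backward in time. Odd layers belong to player 1 and range over $\mathcal A^1$. Even layers belong to player 2 and range over $\mathcal A^2$.

The type of player $i$ consists of her own layers. Give it the product of their weights $c^i$. By Lemma 5, this table can be forced. The last profile is fixed, so hierarchies about $S_t$ and about $V_t$ are equivalent. Players $3,\dots,N$ have one type each.

We prove the following by induction for $1\le j\le k+1$.

- (I) The belief of order $j$ of the owner of layer $j$ is a one-to-one function of $(a_j,a_{j-2},\dots)$.
- (II) The belief of order $j$ of the other player is a function of $(a_{j-1},a_{j-3},\dots)$.

For $j=0$ the lists are empty and both statements are trivial. Assume them for all smaller indices.

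For (II), the player forms a belief about $V_t$ and the opponent's belief of order $j-1$. By (II) at $j-1$, the latter depends only on $(a_{j-2},a_{j-4},\dots)$. So layer $j$ is summed out, and (4) replaces it by a matrix of rank one. Everything to its left becomes a positive scalar, which cancels on normalization. Her belief thus depends only on her layers below $j$.

For (I), statement (I) at $j-1$ shows that the belief is equivalent to the conditional law of $(V_t,a_{j-1},a_{j-3},\dots)$. Layer $j+1$ belongs to the opponent $i'$ and is summed out. By (4), this law is proportional to

$$\big(l^{i'}\mathbf M(a_j)\mathbf M(a_{j-1})\cdots\mathbf M(a_1)\mathbf M(x)\big)(v)\;c^{i'}(a_{j-1})\,c^{i'}(a_{j-3})\cdots. \tag{8}$$

It depends on the owner's type only through $(a_j,a_{j-2},\dots)$.

Conversely, if $j\ge3$, this belief determines her belief of order $j-2$, and hence $(a_{j-2},a_{j-4},\dots)$. Fix any values of the opponent's layers in (8). The factors to the right of $\mathbf M(a_j)$ are then known and nonsingular, so $l^{i'}\mathbf M(a_j)$ is determined up to scale. By Lemma 6, this determines $a_j$. The induction is complete.

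Take two types of the owner of layer $k+1$ that differ only in that layer. By (II) their beliefs of order $k$ are equal. By (I) their beliefs of order $k+1$ differ. The depth therefore exceeds $k$.

Finally, attach one last round. Players 1 and 2 each report beliefs of orders $1,\dots,k+1$, chosen from the finite lists that occur in the table. The report of order $j$ receives a quadratic score against $V_t$ and the opponent's report of order $j-1$. A player's reward is the sum of her scores.

Each of her reports affects only one of her own scores. By induction on $j$, all reports are truthful in every Nash equilibrium. The two types above then act differently, so no equilibrium has order $k$. ∎
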